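\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal S}
\newcommand{\SL}{\mathcal S_{\rm Lip}}
\newcommand{\cP}{\mathcal P_n}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\IMSE}{IMSE}

\title{Optimal Monitoring Schedules for Interval-censored Data:\\ Exact Minimax Risk and the Limits of Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting has recently been stated to predict survival status from interval-censored data at the complete-data minimax rate, with no condition on the placement of the visits. We determine what can be achieved when the $m$ visits of each of $n$ subjects are placed in the best possible way. For survival probabilities with Sobolev smoothness $v$ in a feature, and error integrated over time, the minimax risk over all schedules and estimators has order $\{(1+\log^2n/m)/n\}^{2v/(2v+1)}$ for every $m\ge2$. Two visits therefore come within logarithms of complete data, and order $\log^2n$ visits are necessary and sufficient to remove the logarithms. $L_2$Boost attains this order with a new schedule and a new unbiased transformation. For $m=o(\log^2n)$ we find the exact constant. Without features, the minimax risk over all survivor functions and all sequential schedules is asymptotic to $\log^2n/\{4\pi^2(m-1)n\}$. Schedules fixed in advance attain this value for Lipschitz survivor functions, but lose a factor of at least $4/3$ in general. We also give matching bounds for classification.
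\end{abstract}

\section{Introduction}
$L_2$Boost with smoothing splines attains the minimax rate $n^{-2v/(2v+1)}$ for a regression function of smoothness $v$ \citep{BY}. \citet{BYH} extended it to interval-censored data, in which a survival time $Y$ is located only between two of $m$ visits. They replace the response by a censoring unbiased transformation (CUT) built from an estimated survivor function. Their Theorems 4 and 5 state that, for a time $s$, the probability $\Pr(Y>s\mid X)$ is then estimated at the complete-data rate, and that the status $\one\{Y>s\}$ is predicted with excess risk $O(n^{-v/(2v+1)})$.

Neither rate depends on the visits. This is because the proof of their Proposition 4 treats the estimated CUT as exactly unbiased, so the cost of learning the survivor function is never counted. If one time $s$ is named in advance, a visit at $s$ removes this cost. The appeal of the method, however, is that one dataset serves every $s$. We ask how close to the stated rates any method can come, if it is also allowed to choose the visits.

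\subsection{Literature Review}
Most minimax theory for interval censoring takes the law of the visits as given. With one visit, a Lipschitz survivor function is estimated at a point at rate $n^{-1/3}$ \citep{GW}. With two visits whose joint density is bounded and positive near the diagonal, the rate is $(n\log n)^{-1/3}$ \citep{Birge,GK}. \citet{Plancade} obtained minimax rates for one visit with a feature. \citet{JLS} optimized the law of a single visit for estimating a given functional.

The closest work comes from two other areas. In dynamic pricing, \citet[Theorem 3.2]{DLS} showed that $O(\epsilon^{-2}\log^4(1/\epsilon))$ interval queries on a dyadic tree estimate a distribution function to L\'evy distance $\epsilon$. An interval query can be answered with two visits, so the discovery that two well-placed visits give a nearly parametric rate is theirs. Their lower bound is the complete-data bound $\Omega(\epsilon^{-2})$. Under local differential privacy, \citet[Theorem 3]{LCH} proved that the integrated squared risk for a distribution function has order $\log^2n/n$. Their lower bound combines cosine perturbations, the van Trees inequality and a weighted Cauchy--Schwarz inequality, and ours has the same outline. Their information bound comes from privacy and does not apply to visits. Neither paper treats general $m$, features or exact constants.

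We use several other known ideas. Bounding the trace of the Fisher information of quantized data is the method of \citet{BHO}. Our treatment of exact constants in the feature follows \citet{Pinsker}, \citet{Speckman} and \citet{BL}. Transformations that use only the censoring law go back to \citet{KSV}. The factor $\pi^{-2}\log^2$ also arises from the singular values of the summation matrix in private counting \citep{HUU}.

\subsection{Our Contributions}
\begin{itemize}
\item We find the exact asymptotic minimax risk over all estimators and all schedules with $2\le m=o(\log^2n)$ visits, including schedules that react to earlier results (Theorem \ref{t:exact} and Corollary \ref{c:nofeature}). No smoothness in time is assumed.
\item We show that fixing the schedule in advance costs nothing for survivor functions that are Lipschitz in time. Without that condition, it multiplies the effective noise variance by at least $4/3$ (Theorem \ref{t:gap}).
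\item We find the minimax order for every $m\ge2$, for both estimation and classification, and show that $L_2$Boost attains it (Theorems \ref{t:order} and \ref{t:class}). The rates stated by \citet{BYH} are attainable across thresholds if and only if $m\gtrsim\log^2n$. With a fixed number of independent uniform visits, as in their experiments, every method misses these rates by a power of $n$ (Proposition \ref{p:iid}).
\end{itemize}

\section{Preliminaries}
Let the study period be $[0,1]$ and let the features be $x_i=i/n$. The survival times $Y_1,\dots,Y_n$ are positive and independent, with $\Pr(Y_i>s)=S(s\mid x_i)$. Write $p_s(x)=S(s\mid x)$. Fix an integer $v\ge1$ and a number $Q>0$. Let $|p|_v^2=\int_0^1\{p^{(v)}(x)\}^2dx$, with the value $\infty$ outside the Sobolev space of order $v$. We call $S$ \emph{Lipschitz} if $|S(s\mid x)-S(s'\mid x)|\le2|s-s'|$ for all $s,s',x\in[0,1]$. We consider the classes
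\[
\cS=\Big\{S:\int_0^1|p_s|_v^2\,ds\le Q\Big\},\qquad \SL=\{S\in\cS:S\text{ is Lipschitz}\}.
\]
Members of $\cS$ may have atoms and may put mass beyond time 1. We identify a function of $x$ with its vector of values at the $x_i$ and write $\|a\|_n^2=n^{-1}\sum_ia_i^2$. The integrated mean squared error of an estimator is
\[
\IMSE=\int_0^1E\|\hat p_s-p_s\|_n^2\,ds.
\]

In Gaussian regression with noise variance $\sigma^2$, the minimax risk over $\{|p|_v^2\le Q\}$ is asymptotic to
\[
\cP(\sigma^2)=\{(2v+1)Q\}^{1/(2v+1)}\Big\{\frac{v\sigma^2}{\pi(v+1)n}\Big\}^{2v/(2v+1)}
\]
\citep{Pinsker,Nussbaum}. We express our results through this function. Put $\rho=n^{v/(2v+1)}$, so that the complete-data rate is $\rho^{-2}$.

Define the symmetric matrix $\Omega$ by $n^{-1}a^\top\Omega a=\min\{|h|_v^2:h(x_i)=a_i\text{ for all }i\}$. The smoothing spline with a fixed penalty $\lambda>0$ has smoother matrix $\Psi=(I+\lambda\Omega)^{-1}$. After $t$ iterations, $L_2$Boost applies $B^{(t)}=I-(I-\Psi)^{t+1}$ to the responses \citep{BY}. Unspecified constants may depend on $v$, $Q$ and $\lambda$.

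\section{Problem and Methodology}
\subsection{Monitoring Schedules}
A visit to subject $i$ at time $u\in[0,1]$ reveals $\one\{Y_i>u\}$. Each subject receives $m\ge2$ visits, at nondecreasing times. A \emph{sequential schedule} makes the $nm$ visits one at a time. It chooses each subject and time as a measurable function of all earlier results and of a random seed independent of the $Y_i$. This covers subjects followed in parallel as well as cohorts enrolled one after another. A schedule is \emph{prespecified} if the times depend on the seed alone. In both cases the times may depend on the features, and the estimator may use the seed and all results.

For a class $\mathcal F$, let $R^{\rm seq}(\mathcal F)$ be the infimum of $\sup_{S\in\mathcal F}\IMSE$ over all sequential schedules and all estimators. Define $R^{\rm pre}(\mathcal F)$ in the same way with prespecified schedules.

\subsection{Boosting with a Multiscale Schedule}\label{s:method}
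Consider one subject and a grid $0=t_0<\dots<t_N=1$. Let $c=\max\{k\le N-1:t_k<Y\}$, so that a visit at $t_k$ reveals $\one\{c\ge k\}$ for $0\le k<N$. If $m\ge N$, we visit at all these times and put $Z_k=\one\{Y>t_k\}$.

Suppose that $m<N$. Write $H_D=\sum_{d\le D}1/d$, and let $D$ be the largest integer with $D\{1+(m-1)/H_D\}\le N$. Let $G$ be the distribution function with mass $1/(dH_D)$ at $d=1,\dots,D$. Draw $U$ uniformly from $(0,1)$ and, independently, $k_1$ uniformly from $\mathbb Z_N=\{0,\dots,N-1\}$. Set
\begin{equation}\label{e:schedule}
d_l=G^{-1}\Big(\frac{l-1+U}{m-1}\Big),\qquad k_{l+1}=k_l+d_l\bmod N,\qquad l=1,\dots,m-1.
\end{equation}
The subject is seen at $t_{k_1},\dots,t_{k_m}$, in increasing order. Thus the location of the visits is uniform, and their gaps are roughly uniform on a logarithmic scale.

The arcs $A_l=\{k_l,\dots,k_l+d_l-1\}\subset\mathbb Z_N$ are disjoint, as we check in Appendix \ref{a:proofs}. Define
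\[
\Pi=\sum_{l=1}^{m-1}d_l^{-1}\one_{A_l}\one_{A_l}^\top,\qquad A=E\Pi,\qquad \chi(k)=\frac{k\bmod N}{N}-\frac{N-1}{2N},
\]
and let $\Gamma$ be the matrix with entries $\Gamma_{kk'}=\chi(k'-k)$. Let $e_c$ be the unit vector at $c$. The visits reveal which arc, if any, contains $c$, so $\Pi e_c$ is observed. Our transformation is
\begin{equation}\label{e:Z}
Z_k=\one\{c\ge k_1\}-\chi(k)-(\Gamma A^{-1}\Pi e_c)_k,\qquad k=0,\dots,N-1.
\end{equation}

\begin{proposition}\label{p:cut}
Let $\bar\sigma_N=5+\log N/(\pi\sqrt{m-1})$. The transformation is well defined and has the following properties.
\begin{itemize}
\item[(a)] $E(Z_k\mid Y)=\one\{Y>t_k\}$ for every $k$.
\item[(b)] $N^{-1}\sum_k\var(Z_k)\le\bar\sigma_N^2$ for every law of $Y$.
\item[(c)] If $t_k=k/N$, then $N^{-1}\sum_k\sup\var(Z_k)\le6\bar\sigma_N^2$, where the supremum is over Lipschitz laws.
\end{itemize}
\end{proposition}

Unlike the CUT of \citet{BYH}, this transformation involves no survivor function, so it is exactly unbiased as implemented. Algorithm \ref{alg} combines it with boosting.

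\begin{algorithm}[ht]
\caption{$L_2$Boost with a multiscale schedule}\label{alg}
\begin{algorithmic}[1]
\State Take $N=n$ and $t_k=k/N$. Draw (\ref{e:schedule}) independently for each subject.
\State Compute (\ref{e:Z}) for subject $i$, and put $\tilde Y_i(s)=Z_k$ for $t_k\le s<t_{k+1}$.
\State Start from $\hat p_s=\Psi\tilde Y(s)$, and repeat $\hat p_s\gets\hat p_s+\Psi\{\tilde Y(s)-\hat p_s\}$ for $t$ iterations.
\State Predict survival beyond $s$ at $x_i$ if $\hat p_s(x_i)>1/2$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
Throughout, $n\to\infty$ and $m$ may depend on $n$. The proofs are in Appendix \ref{a:proofs}.

\subsection{Regression of Survival Status}
Define the effective variance
\[
\sigma_{n,m}^2=\frac{\log^2\rho}{\pi^2(m-1)}.
\]

\begin{theorem}\label{t:exact}
If $2\le m=o(\log^2n)$, then
\[
R^{\rm seq}(\cS)\sim R^{\rm seq}(\SL)\sim R^{\rm pre}(\SL)\sim\cP(\sigma_{n,m}^2).
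\]
\end{theorem}

The formula has a simple explanation. The visits create $m-1$ gaps, and each gap is informative mainly about one time scale. About $\log\rho$ scales matter. Each scale therefore receives a share $(m-1)/\log\rho$ of the information, and the errors of the scales add. The constant is attained by (\ref{e:schedule}) and (\ref{e:Z}) with Speckman's smoother. For $\cS$, a small pilot cohort first selects the grid (Appendix \ref{a:pilot}). The next result shows that some such feedback is necessary.

\begin{theorem}\label{t:gap}
If $2\le m=o(\log^2n)$, then
\[
\{1-o(1)\}\,\cP\big(\tfrac43\sigma_{n,m}^2\big)\le R^{\rm pre}(\cS)\le\{1+o(1)\}\,\cP(4\sigma_{n,m}^2).
\]
\end{theorem}

The loss arises because the events may all fall in a short unknown window. We use windows of successively shorter lengths, which call for disjoint ranges of gaps with logarithmic widths about $2^{-r}\log\rho$, $r=0,1,\dots$. The cost of a range is quadratic in its width, and $\sum_r4^{-r}=4/3$.

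The same arguments apply to the classical problem of estimating one survivor function.

\begin{corollary}\label{c:nofeature}
Restrict both classes to survivor functions that do not depend on $x$. If $2\le m=o(\log^2n)$, then
\[
R^{\rm seq}(\cS)\sim R^{\rm seq}(\SL)\sim R^{\rm pre}(\SL)\sim\frac{\log^2n}{4\pi^2(m-1)n},
\]
and $R^{\rm pre}(\cS)$ lies between $4/3-o(1)$ and $4+o(1)$ times this value.
\end{corollary}

To cover every number of visits, put
\[
\epsilon_{n,m}=\Big\{\frac1n\Big(1+\frac{\log^2n}{m}\Big)\Big\}^{v/(2v+1)}.
\]

\begin{theorem}\label{t:order}
Uniformly in $m\ge2$, the four risks in Theorems \ref{t:exact} and \ref{t:gap} have exact order $\epsilon_{n,m}^2$. Algorithm \ref{alg} with $t=\lceil\epsilon_{n,m}^{-2}\rceil$ attains this order over $\cS$.
\end{theorem}

Hence the complete-data rate is attainable exactly when $m/\log^2n$ stays bounded away from zero.

\subsection{Classification}
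For a time $s$, let $\cS_s$ consist of the Lipschitz $S$ with $|p_s|_v^2\le Q$. This is a ball in the function class of Theorems 4 and 5 of \citet{BYH}, further restricted to be Lipschitz in time. A classifier predicts, for each $i$, whether a new subject with feature $x_i$ survives beyond $s$. Its average error probability exceeds that of the Bayes rule by
\[
\mathcal E_s=n^{-1}\sum_{i=1}^n|2p_s(x_i)-1|\Pr(\text{the prediction at $x_i$ differs from the Bayes rule}).
\]

\begin{theorem}\label{t:class}
There are constants $c_1,c_2>0$ such that the following hold for all large $n$ and all $m\ge2$.
\begin{itemize}
\item[(a)] For every prespecified schedule, there is a set of times $s\in[0.4,0.6]$, of measure at least $0.1$, at which every classifier has $\sup_{S\in\cS_s}\mathcal E_s\ge c_1\epsilon_{n,m}$.
\item[(b)] Algorithm \ref{alg} with $t=\lceil\epsilon_{n,m}^{-2}\rceil$ has $\int_0^1\sup_{S\in\cS_s}\mathcal E_s\,ds\le c_2\epsilon_{n,m}$.
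\end{itemize}
\end{theorem}

For comparison, we record the version with a feature of the known $(n\log n)^{-1/3}$ lower bound \citep{Birge,GK}.

\begin{proposition}\label{p:iid}
Fix $m\ge2$ and $s\in[0.4,0.6]$, and let the visits be sorted independent uniform times. For some $c_m>0$ and all large $n$, every classifier has $\sup_{\cS_s}\mathcal E_s\ge c_m(n\log n)^{-v/(3v+1)}$, and every estimator has $\sup_{\cS_s}E\|\hat p_s-p_s\|_n^2\ge c_m(n\log n)^{-2v/(3v+1)}$.
\end{proposition}

Thus Theorems 4 and 5 of \citet{BYH} do not hold uniformly over a Sobolev ball, as a minimax statement requires. The laws in our proof converge uniformly to a known law, so a consistent estimator of $S$ does not help. For $v=2$ and three visits, the stated squared-error rate is $n^{-4/5}$. Independent uniform visits allow at best $(n\log n)^{-4/7}$, while the best schedule gives $(\log^2n/n)^{4/5}$ on average over $s$.

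\section{Discussion}
With a well-chosen schedule, interval censoring multiplies the noise variance by a factor of order $1+\log^2n/m$, and no schedule does better. The optimal schedule uses some very short gaps and relies on status being assessed without error. The constants are asymptotic, with corrections that vanish only logarithmically, and we have run no experiments.

Three questions remain open. We have not determined the constant for $R^{\rm pre}(\cS)$ within the range of Theorem \ref{t:gap}. For $m\gtrsim\log^2n$ we have the order but not the constant. Our classification lower bound covers only prespecified schedules. Finally, our results do not address Theorem 3 of \citet{BYH}, whose location model links different thresholds through a common error law.

\appendix
\numberwithin{equation}{section}
\section*{Appendices: Technical Details}

\section{Smoothing Splines}\label{a:spline}
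Let $M$ be a symmetric matrix with eigenvalues in $[0,1]$. Suppose that the responses $\tilde Y_i(s)$ are independent across $i$, have means $p_s(x_i)+b_i(s)$, and satisfy $\int_0^1\var\tilde Y_i(s)\,ds\le\sigma^2$. By the bias--variance decomposition and Minkowski's inequality, $\hat p_s=M\tilde Y(s)$ satisfies
\begin{equation}\label{e:risk}
\IMSE^{1/2}\le\Big\{\int_0^1\|(I-M)p_s\|_n^2\,ds+\frac{\sigma^2}{n}\tr M^2\Big\}^{1/2}+\Big\{\int_0^1\|b(s)\|_n^2\,ds\Big\}^{1/2}.
\end{equation}
For the responses of Section \ref{s:method}, $b_i(s)=S(t_k\mid x_i)-S(s\mid x_i)$ on $[t_k,t_{k+1})$. On the uniform grid we may take $\sigma=\bar\sigma_N$. Since the decrements of $S$ sum to at most 1,
\begin{equation}\label{e:disc}
\int_0^1b_i^2\le1/N\ \text{ for all }S,\qquad |b_i|\le2/N\ \text{ for Lipschitz }S.
\end{equation}

Given $\sigma^2$, define $\kappa$ by the first identity below. The second then follows.
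\begin{equation}\label{e:kappa}
\frac{Q}{(\pi\kappa)^{2v}}=\frac{v}{(v+1)(2v+1)}\frac{\kappa\sigma^2}{n},\qquad \cP(\sigma^2)=\frac{v}{v+1}\frac{\kappa\sigma^2}{n}.
\end{equation}
The following facts are due in substance to \citet{BY} and \citet{Speckman}. We include a proof for completeness.

\begin{lemma}\label{l:spline}
(a) For $t\ge1$, $\|(I-B^{(t)})p\|_n^2\le\lambda|p|_v^2/(2t+2)$ and $\tr(B^{(t)})^2=O(t^{1/(2v)})$.

(b) If $\log\sigma^2=o(\log n)$ and $M=\{I-(\pi\kappa)^{-v}\Omega^{1/2}\}_+$, then the first expression in braces in (\ref{e:risk}) is at most $\{1+o(1)\}\cP(\sigma^2)$, uniformly over $\cS$.
\end{lemma}

\begin{proof}
Let $\gamma_1\le\dots\le\gamma_n$ be the eigenvalues of $\Omega$. The $v$th difference of $h$ at $x_i$ equals $n^{-v}Eh^{(v)}(x_i+W/n)$, where $W$ is a sum of $v$ independent uniform variables. The integer translates of the density of $W$ sum to one. Jensen's inequality therefore gives $\Omega\succeq n^{2v}\Delta^\top\Delta$, where $\Delta$ is the $(n-v)\times n$ matrix of $v$th differences. Adding $v$ rows makes $\Delta$ circulant, with squared singular values $\{2\sin(\pi j/n)\}^{2v}$. By interlacing,
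\begin{equation}\label{e:eig}
\gamma_l\ge\Big\{2n\sin\frac{\pi(l-v-1)}{2n}\Big\}^{2v}\ge\{2(l-v-1)\}^{2v}\qquad(l>v).
\end{equation}

For (a), put $z=(1+\lambda\gamma_l)^{-1}$. Then $(1-z)^{2t+2}=\lambda\gamma_lz(1-z)^{2t+1}\le\lambda\gamma_l/(2t+2)$, which gives the first bound. The second follows from (\ref{e:eig}) and $1-(1-z)^{t+1}\le\min\{1,(t+1)z\}$.

For (b), $(I-M)^2\preceq(\pi\kappa)^{-2v}\Omega$, so the integrated squared bias is at most $Q(\pi\kappa)^{-2v}$. By (\ref{e:eig}), only indices $l=O(\kappa)=o(n)$ contribute to $\tr M^2$, and
\[
\tr M^2\le\{1+o(1)\}\kappa\int_0^1(1-z^v)^2dz=\{1+o(1)\}\frac{2v^2\kappa}{(v+1)(2v+1)}.
\]
Adding the two terms and using (\ref{e:kappa}) proves the claim.
\end{proof}

\section{Grid Selection with a Pilot Cohort}\label{a:pilot}
A pilot estimate is less accurate than the final one. The next lemma shows that it can nevertheless supply a grid whose discretization error is much smaller than its own error.

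\begin{lemma}\label{l:grid}
Let $\hat S$ be a step function on $[0,1)$ with $K$ pieces, and let $L,J\ge1$ be integers. There is a grid, determined by $\hat S$, with at most $K(2J+1)$ cells, such that every nonincreasing $S:[0,1]\to[0,1]$ satisfies
\[
\int_0^1\{S(s_-)-S(s)\}^2ds\le\frac2L\int_0^1(S-\hat S)^2+2e^{-J/(L+1)}.
\]
Here $s_-$ is the largest grid point not exceeding $s$. The bound also holds for every finer grid.
\end{lemma}

\begin{proof}
It suffices to treat one piece, rescaled to $[0,1)$. Put $r=L/(L+1)$ and take the points $0$, $r^j$ and $1-r^j$ for $1\le j\le J$. If $r^J\le s<1-r^J$, then $s_-\ge rs$ and $s_-\ge1-(1-s)/r$.

The function $g=S-\hat S$ is nonincreasing on the piece. Let $g^+$ and $g^-$ be its positive and negative parts, and set $g^-=0$ to the left of $0$. Since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$, these $s$ satisfy
\[
\{g(s_-)-g(s)\}^2\le2\{g^+(rs)^2-g^+(s)^2\}+2\{g^-(s)^2-g^-(1-(1-s)/r)^2\}.
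\]
The right side is nonnegative on $[0,1)$. Its integral is at most $2(r^{-1}-1)\int(g^+)^2+2(1-r)\int(g^-)^2\le(2/L)\int g^2$. The remaining $s$ have measure at most $2r^J\le2e^{-J/(L+1)}$, and the integrand is at most 1. Refining the grid can only decrease $S(s_-)-S(s)\ge0$.
\end{proof}

The two-stage schedule is as follows.

\emph{Step 1.} Let $\iota_1,\dots,\iota_n$ be independent Bernoulli variables with mean $q=1/\log n$. Monitor the subjects with $\iota_i=1$ as in Algorithm \ref{alg}. The responses $\iota_i\tilde Y_i(s)/q$ are independent, have the same means as $\tilde Y_i(s)$, and have integrated variance $O(\log^3n)$. Boost them for $t=\lceil\rho^2\rceil$ iterations. By (\ref{e:risk}), (\ref{e:disc}) and Lemma \ref{l:spline}(a), the result has $\IMSE=O(\rho^{-2}\log^3n)$ over $\cS$.

\emph{Step 2.} For each $i$, project the estimated curve in $L_2[0,1]$ onto the nonincreasing functions with values in $[0,1]$, and round it down to a multiple of $1/\lceil\rho\rceil$. This preserves the order of the error and leaves $O(\rho)$ pieces. Apply Lemma \ref{l:grid} with $L=\lceil\log^3n\rceil$ and $J=\lceil(L+1)\log n\rceil$, which gives $O(\rho\log^4n)$ points. Add the uniform grid with $N_0=\lceil\rho\log^5n\rceil$ cells. The resulting grid for subject $i$ has mesh at most $1/N_0$ and has $N_0\{1+o(1)\}$ cells, uniformly in $i$ and in the pilot data. Its discretization error $b_i$ satisfies
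\begin{equation}\label{e:pilot}
E\int_0^1\|b(s)\|_n^2\,ds=O(\rho^{-2}).
\end{equation}

\emph{Step 3.} Monitor each subject with $\iota_i=0$ by an independent copy of (\ref{e:schedule}) on that subject's grid, and form $\tilde Y_i(s)$ as before.

\section{Proofs of Theoretical Results}\label{a:proofs}
\begin{proof}[Proof of Proposition \ref{p:cut}]
The case $m\ge N$ is immediate, so let $m<N$. Since $G^{-1}$ is nondecreasing and at most $D$,
\[
\sum_ld_l\le D+(m-1)\int_0^1G^{-1}=D+(m-1)D/H_D\le N.
\]
Hence the arcs are disjoint and $\Pi^2=\Pi$. Also $\sum_l\Pr(d_l=d)=(m-1)/(dH_D)$.

The law of the arcs is invariant under rotation, so $A$ is circulant. Put $\vartheta_j=\pi j/N$ and $g_D(\vartheta)=\sum_{d\le D}d^{-2}\sin^2(d\vartheta)$. At frequency $j=1,\dots,N-1$, the eigenvalue of $A$ is
\[
\frac{m-1}{NH_D}\,\frac{g_D(\vartheta_j)}{\sin^2\vartheta_j}>0.
\]
At frequency 0 it is $E\sum_ld_l/N>0$. Thus $A$ is invertible, and
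\[
E(Z_k\mid Y)=\frac{c+1}{N}-\chi(k)-\chi(c-k)=\one\{c\ge k\}.
\]
This proves (a).

By rotation invariance, for fixed $c$ we have $E(\Gamma A^{-1}\Pi e_c)_k^2=w(k-c)$ for a function $w$ on $\mathbb Z_N$. Let $V$ be the average of $w$. The circulant matrix $\Gamma$ has eigenvalue 0 at frequency 0, and an eigenvalue of modulus $1/(2\sin\vartheta_j)$ at frequency $j\ne0$. Summing over $k$ and $c$ and using $E\Pi^2=A$, we obtain
\begin{equation}\label{e:V}
V=N^{-2}\tr(\Gamma A^{-1}\Gamma^\top)=\frac{H_D}{4(m-1)N}\sum_{j=1}^{N-1}\frac1{g_D(\vartheta_j)}.
\end{equation}

The full series is $g_\infty(\vartheta)=\vartheta(\pi-\vartheta)/2$. We claim that
\[
\frac1{g_D(\vartheta)}\le\frac1{g_\infty(\vartheta)}+\frac9{D\vartheta^2}\qquad(0<\vartheta\le\pi/2).
\]
If $D\vartheta<\pi/2$, this follows from $g_D\ge4D\vartheta^2/\pi^2$. Otherwise, $g_\infty\ge\pi\vartheta/4\ge\pi^2/(8D)$ and $g_D\ge g_\infty-1/D\ge(1-8/\pi^2)g_\infty$. Hence $1/g_D-1/g_\infty\le16/\{(\pi^2-8)D\vartheta^2\}$, which proves the claim.

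Insert this bound in (\ref{e:V}), using the symmetry $\vartheta\mapsto\pi-\vartheta$. Maximality of $D$ gives $N\le2D\{1+(m-1)/H_D\}$, so
\[
V\le\frac{H_DH_{N-1}}{\pi^2(m-1)}+\frac{3H_DN}{4(m-1)D}\le\frac{(\log N+1+3\pi^2/4)^2}{\pi^2(m-1)}+\frac32.
\]
Thus $\sqrt V\le\bar\sigma_N-1$. The indicator in (\ref{e:Z}) has variance at most $1/4$, and Minkowski's inequality gives (b).

In (c), every value of $c$ other than $N-1$ has probability at most $2/N$. Therefore $\var Z_k\le2\{2V+w(k+1)\}+1/2$. This bound is free of the law, and its average is $6V+1/2\le6\bar\sigma_N^2$.
\end{proof}

The lower bounds in Theorems \ref{t:exact}--\ref{t:order} use three lemmas. Let $P_i$ be the law of $Y_i$, and let $C_i$ be the interval in which the visits locate $Y_i$. We use the convention $0/0=0$.

\begin{lemma}\label{l:info}
For every sequential schedule and every $i$, there is a random partition
\[
\cC_i=\{(0,u_1],(u_1,u_2],\dots,(u_m,\infty)\},
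\]
independent of $Y_i$, whose cell containing $Y_i$ is $C_i$. For a prespecified schedule it depends only on the seed. If the $P_i$ are affine in a parameter $\theta$ and their null sets do not depend on $\theta$, then the Fisher information for $\theta$ is
\[
\sum_{i=1}^nE\sum_{C\in\cC_i}\frac{\{\partial_\theta P_i(C)\}^2}{P_i(C)}.
\]
\end{lemma}

\begin{proof}
Fix the seed and all $Y_j$ with $j\ne i$. Put $u_0=0$, and let $u_1\le\dots\le u_m$ be the times at which subject $i$ would be seen if $Y_i>1$. If $u_{l-1}<Y_i\le u_l$, the schedule makes the same choices up to the $l$th visit of this subject. Later visits are at times at least $u_l$, so $C_i=(u_{l-1},u_l]$. If $Y_i>u_m$, all choices are the same and $C_i=(u_m,\infty)$.

Given the seed, there are finitely many possible records, and each occurs exactly when $(Y_1,\dots,Y_n)$ lies in the corresponding box $\prod_iC_i$. The likelihood is therefore $\prod_iP_i(C_i)$. Each factor is affine in $\theta$, so minus the second derivative of the log-likelihood is $\sum_i\{\partial_\theta P_i(C_i)/P_i(C_i)\}^2$. Take the expectation of the $i$th term given $\cC_i$.
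\end{proof}

We call the $m-1$ cells $(u_{l-1},u_l]$ with $2\le l\le m$ \emph{inner} cells. Fix $\eta\in(0,1/10)$. Let $\cJ\subset[0,1]$ be an interval of length $\ell$, and let $\cJ'=[a,a+\ell']$ be the concentric interval of length $\ell'=(1-2\eta)\ell$. On $\cJ'$ define
\[
\psi_j(s)=\sqrt{2/\ell'}\sin\frac{\pi j(s-a)}{\ell'},\qquad\varphi_j(s)=\sqrt{2/\ell'}\cos\frac{\pi j(s-a)}{\ell'},\qquad j\ge1,
\]
and extend them by zero. Each family is orthonormal, and $\psi_j'=(\pi j/\ell')\varphi_j$. For a finite set $\cB$ of frequencies, put
\[
H=\sum_{j\in\cB}\frac1j,\qquad\omega(C)=\frac1{|C\cap\cJ|}\sum_{j\in\cB}\Big(\int_C\varphi_j\Big)^2.
\]
The \emph{load} of a schedule on $(\cJ,\cB)$ is $\sup_Sn^{-1}\sum_iE\sum_{C\in\cC_i}\omega(C)$.

\begin{lemma}\label{l:load}
Let $\cB=\{j:\lceil\eta^{-2}\rceil<j\le N\}$. Let $\nu$ be the number of inner cells $C\subset\cJ$ of $\cC_i$ with $\eta\ell/N<|C|<\eta\ell$, and let $\nu'$ be the number of the $u_l$ in the interior of $\cJ$. Then
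\[
\sum_{C\in\cC_i}\omega(C)\le\nu+6\eta\nu'.
\]
\end{lemma}

\begin{proof}
We have $\omega(C)=0$ unless $C$ has an endpoint in the interior of $\cJ'$, and at most $2\nu'$ cells do. For such a cell put $d=|C\cap\cJ|$. Bessel's inequality gives $\omega(C)\le1$. Also $(\int_C\varphi_j)^2\le\min(3d^2/\ell,\ell/j^2)$, so
\[
\omega(C)\le\min(3Nd/\ell,\ \eta^2\ell/d).
\]
This is at most $3\eta$ unless $\eta\ell/N<d<\eta\ell$. In that case both endpoints of $C$ lie in the interior of $\cJ$, so $C$ is counted by $\nu$.
\end{proof}

\begin{lemma}\label{l:lower}
Fix $\delta>0$, and let the schedule, $\cJ$, $\cB$ and $\beta>0$ depend on $n$. Suppose that $H\ge1$, that $\max\cB\le\ell^{1/2}\rho n^{-\delta}$, and that the load is at most $\ell\beta$. Suppose also that $\sigma^2=H^2/(\pi^2\beta)$ satisfies $\log\sigma^2=o(\log n)$. Then every estimator has
\[
\sup_{S\in\cS}\IMSE\ge\{1-7\eta-o(1)\}\cP(\sigma^2).
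\]
If $\ell=1$, the same bound holds over $\SL$.
\end{lemma}

\begin{proof}
\emph{Step 1: the family.} Take $\kappa$ from (\ref{e:kappa}). For integers $k$ with $\eta\kappa\le2k<\kappa$, put
\[
\tau_k^2=\frac{\sigma^2}n\Big\{\Big(\frac\kappa{2k}\Big)^v-1\Big\},\quad e_{k+}(x)=\sqrt2\cos(2\pi kx),\quad e_{k-}(x)=\sqrt2\sin(2\pi kx).
\]
These functions are orthonormal for $\|\cdot\|_n$ when $n$ is large. Riemann sums and (\ref{e:kappa}) give
\begin{gather}
2\sum_k(2\pi k)^{2v}\tau_k^2\le\{1+o(1)\}Q,\quad\max_k(2\pi k)^{2v}\tau_k^2=o(1),\quad\sum_k\tau_k^2\le\rho^{-2}n^{o(1)},\label{e:tau}\\
2\sum_k(n/\sigma^2+1/\tau_k^2)^{-1}\ge\{1-2\eta-o(1)\}\cP(\sigma^2).\label{e:bayes}
\end{gather}
Let $F_0$ be the uniform distribution function on $\cJ$, and consider
\[
1-S_\theta(s\mid x)=F_0(s)+\sum_{j\in\cB}\sum_{k,\pm}\theta_{jk\pm}\psi_j(s)e_{k\pm}(x),\qquad\theta_{jk\pm}=\frac{\tau_k\xi_{jk\pm}}{\sqrt{jH}}.
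\]
Its derivative in $s$ on $\cJ$ is $\{1+h_\xi(s,x)\}/\ell$, where $h_\xi=\ell\sum\theta_{jk\pm}\psi_j'e_{k\pm}$. Define the norm
\[
\|\xi\|_*=\max\Big[\Big\{Q^{-1}\sum(2\pi k)^{2v}\theta_{jk\pm}^2\Big\}^{1/2},\ \eta^{-1}\|h_\xi\|_\infty\Big].
\]
If $\|\xi\|_*\le1$, then $S_\theta\in\cS$, and its density on $\cJ$ lies between $(1-\eta)/\ell$ and $(1+\eta)/\ell$. In particular, $S_\theta\in\SL$ when $\ell=1$.

\emph{Step 2: the prior.} Choose a symmetric density $f$ with a smooth, compactly supported square root, variance at most $1-\eta$, and Fisher information at most $1+2\eta$. A smoothly truncated normal density will do. First let the $\xi_{jk\pm}$ be independent with density $f$. By (\ref{e:tau}) and Chebyshev's inequality, the first term in $\|\xi\|_*$ is at most $1-\eta/4$ with probability tending to one.

At each $(s,x)$, the function $h_\xi$ is a linear form in $\xi$ whose squared coefficients sum to
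\[
O\Big\{\ell^{-1}(\max\cB)^2\sum_k\tau_k^2\Big\}\le n^{-2\delta+o(1)}.
\]
Hoeffding's inequality gives $\Pr(|h_\xi(s,x)|>\eta/4)\le2\exp(-n^\delta)$ for large $n$. After $\cJ'$ is rescaled to $[0,1]$, the function $h_\xi$ has Lipschitz constant $O(n^3)$ on the unit square. A union bound over a net of $O(n^8)$ points now shows that $\Pr(\|\xi\|_*\le1-\eta/4)\to1$. The same coefficient bound and (\ref{e:tau}) show that the coordinate vectors have $\|\cdot\|_*$-norm $o(1)$, uniformly.

Put $\zeta(\xi)=\min\{1,(4/\eta)(1-\|\xi\|_*)_+\}$. Our prior has density proportional to $\zeta^2\prod f(\xi_{jk\pm})$, so it is supported on $\{\|\xi\|_*\le1\}$. Its normalizing constant tends to one, and the partial derivatives of $\zeta$ are uniformly $o(1)$. The Fisher information of a density in one coordinate is four times the squared $L_2$ norm of the partial derivative of its square root. By the triangle inequality, it is here at most $1+3\eta$ for each $\xi_{jk\pm}$ when $n$ is large. For $\theta_{jk\pm}$ it is thus at most $(1+3\eta)jH/\tau_k^2$.

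\emph{Step 3: the information in the data.} Let $\mathcal I_{jk\pm}$ be the prior mean of the Fisher information for $\theta_{jk\pm}$. We have $P_i(C)\ge(1-\eta)|C\cap\cJ|/\ell$, and the derivative of $P_i(C)$ is $(\pi j/\ell')e_{k\pm}(x_i)\int_C\varphi_j$. Since $e_{k+}^2+e_{k-}^2=2$, Lemma \ref{l:info} and the bound on the load give, for each $k$,
\begin{equation}\label{e:budget}
\sum_{j,\pm}\frac{\mathcal I_{jk\pm}}{j^2}\le\frac{2\pi^2\ell}{(1-\eta)\ell'^2}\,n\ell\beta\le\frac{2H^2}{1-5\eta}\,\frac n{\sigma^2}.
\end{equation}

\emph{Step 4: the Bayes risk.} Let $\hat\theta_{jk\pm}$ be the coefficient of $1-\hat p-F_0$ along $\psi_je_{k\pm}$. By Bessel's inequality, the loss is at least $\sum(\hat\theta_{jk\pm}-\theta_{jk\pm})^2$. The van Trees inequality \citep{GL} states that the Bayes risk for a coordinate is at least the reciprocal of the sum of its mean Fisher information and its prior information. It applies because the prior density is Lipschitz with compact support, and the likelihood is a polynomial with bounded scores on that support. By the Cauchy--Schwarz inequality and (\ref{e:budget}), the coordinates with a given $k$ contribute at least
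\[
\sum_{j,\pm}\frac1{\mathcal I_{jk\pm}+(1+3\eta)jH/\tau_k^2}
\ge\frac{(2H)^2}{\sum_{j,\pm}j^{-2}\{\mathcal I_{jk\pm}+(1+3\eta)jH/\tau_k^2\}}
\ge\frac{2(1-5\eta)}{n/\sigma^2+1/\tau_k^2}.
\]
Summing over $k$ and using (\ref{e:bayes}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
\emph{Lower bound.} The smallest of the three risks is $R^{\rm seq}(\SL)$. Take $\cJ=[0,1]$ and $N=\lfloor\rho^{1-\eta}\rfloor$ in Lemma \ref{l:load}. Every sequential schedule has load at most $m-1+6\eta m\le(1+12\eta)(m-1)$. Since $H\sim(1-\eta)\log\rho$, Lemma \ref{l:lower} gives
\begin{equation}\label{e:lower}
R^{\rm seq}(\SL)\ge\{1-7\eta-o(1)\}\,\cP\Big(\frac{(1-\eta)^2}{1+12\eta}\sigma_{n,m}^2\Big)
\end{equation}
whenever $2\le m\le\log^2n$. Now let $\eta\to0$.

\emph{Upper bound for $R^{\rm pre}(\SL)$.} Since $m=o(\log^2n)$, we have $\sigma_{n,m}\to\infty$ and $\rho^{-2}=o\{\cP(\sigma_{n,m}^2)\}$. Use the uniform grid with $N=\lceil\rho\rceil$, so that $\bar\sigma_N\sim\sigma_{n,m}$. The bound follows from (\ref{e:risk}), (\ref{e:disc}) and Lemma \ref{l:spline}(b).

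\emph{Upper bound for $R^{\rm seq}(\cS)$.} Use the schedule of Appendix \ref{a:pilot}, and put $w_i=(1-\iota_i)/(1-q)$. Take $M$ from Lemma \ref{l:spline}(b) with $\sigma=\sigma_{n,m}$, and apply it to the responses $w_i\tilde Y_i(s)$, which are zero for pilot subjects. Writing $p_i=p_s(x_i)$, we have
\[
w_i\tilde Y_i=p_i+w_i(\tilde Y_i-p_i-b_i)+(w_i-1)p_i+w_ib_i.
\]
Given the first stage, the second terms are independent and centred. By Proposition \ref{p:cut}(b) and Step 2 of Appendix \ref{a:pilot}, their integrated conditional variances are at most $\{1+o(1)\}\bar\sigma_{N_0}^2\sim\sigma_{n,m}^2$. The first two terms thus contribute at most $\{1+o(1)\}\cP(\sigma_{n,m}^2)$ to the risk. The third terms are independent and centred, with variance $o(1)$, so they contribute $o(\tr M^2/n)$. The fourth terms contribute $O(\rho^{-2})$ by (\ref{e:pilot}). The last two contributions are $o\{\cP(\sigma_{n,m}^2)\}$, and Minkowski's inequality finishes the proof.
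\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gap}]
For the upper bound, use the uniform grid with $N=\lceil\rho^2\rceil$. Then $\bar\sigma_N\sim2\sigma_{n,m}$, and (\ref{e:risk}), (\ref{e:disc}) and Lemma \ref{l:spline}(b) apply.

For the lower bound, fix a prespecified schedule and an integer $r_0$. For $0\le r\le r_0$, put
\[
\ell_r=1/\lceil\rho^{\,2-2^{1-r}}\rceil,\qquad N_r=\lfloor\rho^{(1-\eta)2^{-r}}\rfloor.
\]
Both $\ell_r/\ell_{r+1}$ and $\ell_r^{1/2}\rho$ have order $\rho^{2^{-r}}$. Hence, for large $n$, the ranges $(\eta\ell_r/N_r,\eta\ell_r)$ are disjoint, and $N_r\le\ell_r^{1/2}\rho n^{-\delta}$ for some $\delta>0$.

Let $\bar\nu_r$ be the expected number of inner cells with length in the $r$th range, averaged over subjects. It does not depend on $S$, and $\sum_r\bar\nu_r\le m-1$. With $\Sigma=\sum_{r\le r_0}4^{-r}$, some $r$ therefore satisfies $\bar\nu_r\le(m-1)4^{-r}/\Sigma$.

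Tile $[0,1]$ by $1/\ell_r$ intervals of length $\ell_r$, and use the frequencies of Lemma \ref{l:load} with $N=N_r$. The partitions depend only on the seed, so the loads on the tiles sum to at most $\bar\nu_r+6\eta m$. Some tile thus has load at most $\ell_r\beta$, where $\beta=(m-1)(4^{-r}/\Sigma+12\eta)$. Since $H\sim(1-\eta)2^{-r}\log\rho$, Lemma \ref{l:lower} applies with
\[
\sigma^2\ge\{1-o(1)\}\frac{(1-\eta)^2}{1/\Sigma+12\eta4^{r_0}}\,\sigma_{n,m}^2.
\]
Let $\eta\to0$ and then $r_0\to\infty$, so that $\Sigma\to4/3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:nofeature}]
Set $\rho=\sqrt n$ and $\cP(\sigma^2)=\sigma^2/n$. The preceding proofs use the feature only through Lemmas \ref{l:spline} and \ref{l:lower}.

In place of both smoothers in Lemma \ref{l:spline}, use the sample mean. It satisfies $(I-M)p_s=0$ and $\tr M^2=1$, which gives the required bounds for the pilot and for the final estimator.

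In Lemma \ref{l:lower}, replace the functions $e_{k\pm}$ by the single function $e\equiv1$, and take $\tau^2=\sigma^2/(\eta n)=\rho^{-2}n^{o(1)}$. Drop the first term of $\|\xi\|_*$, as there is no Sobolev constraint. Steps 2--4, without the sums over $k$ and $\pm$, give the Bayes risk bound $(1-5\eta)/(n/\sigma^2+1/\tau^2)\ge(1-7\eta)\sigma^2/n$.

Theorems \ref{t:exact} and \ref{t:gap} therefore hold with $\sigma_{n,m}^2=\log^2n/\{4\pi^2(m-1)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:order}]
By (\ref{e:risk}), (\ref{e:disc}) and Lemma \ref{l:spline}(a), Algorithm \ref{alg} satisfies
\[
\IMSE=O\big(t^{-1}+\bar\sigma_n^2\,t^{1/(2v)}/n+1/n\big)=O(\epsilon_{n,m}^2).
\]
For the lower bound, it suffices to consider an arbitrary sequence $m=m_n$. Fix $\eta=1/20$. When $m\le\log^2n$, use (\ref{e:lower}). Otherwise, apply Lemma \ref{l:lower} with $\cJ=[0,1]$, $\cB=\{1\}$ and $\beta=1$. This is allowed because the Cauchy--Schwarz inequality gives $\sum_C\omega(C)\le\int\varphi_1^2=1$. The resulting bound has order $\rho^{-2}\asymp\epsilon_{n,m}^2$.
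\end{proof}

For classification we use a form of Assouad's argument. Given a prespecified schedule, cut the last cell of each $\cC_i$ at time 1. For a function $\phi$ on $[0,1]$, put
\[
\mathcal I_i(\phi)=E\sum_{(a,b]\in\cC_i}\frac{\{\phi(b)-\phi(a)\}^2}{b-a},\qquad\mathcal I(\phi)=n^{-1}\sum_i\mathcal I_i(\phi).
\]

\begin{lemma}\label{l:assouad}
Let $s\in[0.4,0.6]$, and let $k\le n/2$ be a positive integer. Suppose that $\phi:[0,1]\to[0,1]$ has Lipschitz constant at most $k^v$, that $\phi(0)=\phi(1)=0$ and $\phi(s)=1$, and that $n\mathcal I(\phi)\le k^{2v+1}$. Then every classifier has $\sup_{\cS_s}\mathcal E_s\ge c_0k^{-v}/8$, where $c_0>0$ depends only on $v$ and $Q$.
\end{lemma}

\begin{proof}
Let $F_0$ interpolate linearly between $F_0(0)=0$, $F_0(s)=1/2$ and $F_0(1)=1$. Its density lies in $[5/6,5/4]$. Let $w$ be smooth and supported in $(0,1)$, with $0\le w\le1$ and $w=1$ on $[1/4,3/4]$. Put $c_0=\min(1/4,\sqrt Q/|w|_v)$ and $\gamma=c_0k^{-v}$. For $\varepsilon\in\{-1,1\}^k$, define
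\[
1-S_\varepsilon(u\mid x)=F_0(u)+\gamma\phi(u)\sum_{l=1}^k\varepsilon_lw(kx-l+1).
\]
These laws have densities in $[1/2,2]$ on $[0,1]$ and belong to $\cS_s$.

Changing $\varepsilon_l$ affects only the subjects with $x_i\in((l-1)/k,l/k]$, which we call block $l$. Condition on the seed and bound each subject's Kullback--Leibler divergence by the $\chi^2$ divergence. The two laws of the data then have divergence at most $K_l=8\gamma^2\sum_{i\text{ in block }l}\mathcal I_i(\phi)$. The average of the $K_l$ is at most $8c_0^2\le1/2$.

The middle half of block $l$ contains at least $n/(4k)$ design points. At each of them $p_s(x_i)=1/2-\gamma\varepsilon_l$. For uniformly random $\varepsilon$, Pinsker's inequality shows that the prediction there differs from the Bayes rule with probability at least $(1-\sqrt{K_l/2})/2$. By concavity of the square root, the average excess risk is at least
\[
\frac{\gamma}{4k}\sum_{l=1}^k\big(1-\sqrt{K_l/2}\big)\ge\frac\gamma8.\qedhere
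\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:class}]
For (a), first let $m\le\log^2n$. Put $K=\frac12\log\rho$ and
\[
\phi_s(u)=\min\Big\{1,\ \frac1K\Big(\log\frac{0.4}{|u-s|}\Big)_+\Big\}.
\]
For large $n$, its Lipschitz constant is at most $\sqrt\rho$. Truncation does not increase differences, so
\[
\int_{0.4}^{0.6}\{\phi_s(b)-\phi_s(a)\}^2ds\le\frac1{K^2}\int_{\mathbb R}\log^2\Big|\frac{b-s}{a-s}\Big|\,ds=\frac{c_3(b-a)}{K^2},
\]
where $c_3=\int_{\mathbb R}\log^2|1-1/z|\,dz<\infty$. There are at most $m+1$ cells, so $\int_{0.4}^{0.6}\mathcal I(\phi_s)\,ds\le c_3(m+1)/K^2$ for every prespecified schedule. By Markov's inequality, $\mathcal I(\phi_s)\le10c_3(m+1)/K^2$ on a set of measure at least $0.1$. On this set apply Lemma \ref{l:assouad} with
\[
k=\big\lceil\{10c_3n(m+1)/K^2\}^{1/(2v+1)}\big\rceil.
\]
For large $n$ this choice satisfies $k\le n/2$, $k^v\ge\sqrt\rho$ and $k^{-v}\asymp\epsilon_{n,m}$.

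If $m>\log^2n$, take $\phi(u)=(1-|u-s|/0.4)_+$. Then $\mathcal I(\phi)\le\int\phi'^2=5$, and Lemma \ref{l:assouad} applies with $k=\lceil(5n)^{1/(2v+1)}\rceil$.

For (b), the plug-in rule can differ from the Bayes rule only if $|\hat p_s(x_i)-p_s(x_i)|\ge|p_s(x_i)-1/2|$. Hence
\begin{equation}\label{e:plug}
\mathcal E_s^2\le4E\|\hat p_s-p_s\|_n^2.
\end{equation}
Let $\bar V(s)$ be the supremum of $\var\tilde Y_i(s)$ over Lipschitz laws. By Lemma \ref{l:spline}(a) and (\ref{e:disc}), the right side of (\ref{e:plug}) is $O\{t^{-1}+\bar V(s)t^{1/(2v)}/n+n^{-2}\}$, uniformly over $\cS_s$. Proposition \ref{p:cut}(c) gives $\int_0^1\bar V\le6\bar\sigma_n^2$. Integrate over $s$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:iid}]
Take $\phi(u)=(1-|u-s|/h)_+$ with $h=k^{-v}\le0.1$. The expected number of inner cells with endpoints in $da\,db$ is at most $m^2\,da\,db$. For a given length $z$, the increment $\phi(a+z)-\phi(a)$ is at most $\min(1,z/h)$ in absolute value, and it vanishes outside a set of $a$ of measure $4h$. The inner cells thus contribute at most
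\[
4m^2h\int_0^1\min(1,z^2/h^2)\frac{dz}z=4m^2h\{1/2+\log(1/h)\}
\]
to $\mathcal I(\phi)$. Each of the other two cells contributes only if the visit at its end is within $h$ of $s$. This has probability at most $2mh$, and the cell then has length at least $0.3$.

Therefore $\mathcal I(\phi)=O\{h\log(1/h)\}$ for fixed $m$. Lemma \ref{l:assouad} applies with $k=\lceil c_4(n\log n)^{1/(3v+1)}\rceil$ for a sufficiently large $c_4$, and gives the bound on $\mathcal E_s$. The bound for estimators follows from (\ref{e:plug}).
\end{proof}

\end{document}
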